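# Rank-one matrix estimation: gradient descent reaches the message passing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden vector is observed through its outer product in Wigner noise, at signal-to-noise ratio $\lambda$. Bodin and Macris showed that gradient descent for the quadratic cost on the sphere eventually loses all correlation with this vector when $\lambda\le1$. For sparse $0/1$ vectors, message passing succeeds down to $\lambda=1/e$, the conjectured limit of efficient algorithms. We prove that gradient descent also reaches this limit, once the spherical constraint is replaced by an entropy penalty on the row norms of the estimated matrix. For Gaussian noise, every $\lambda>1/e$ and sparse nonnegative signals of arbitrary profile, *all* nonzero stationary points of this non-convex cost are almost perfectly aligned with the signal. Gradient descent attains such an overlap in polynomial time. Below $1/e$ a spurious local minimum appears. On random graphs, a bounded number of steps of the same algorithm, followed by a standard clean-up, finds planted cliques of size $(1+\epsilon)\sqrt{n/e}$. The main tool is a Gaussian comparison principle that holds simultaneously for all approximate stationary points.

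## 1 Introduction

High-dimensional estimators are usually computed by gradient descent on a cost function. The best recovery thresholds, however, belong to approximate message passing (AMP), whose iterations carry a memory term tuned to the noise. In glassy models where the two have been compared, gradient descent needs a strictly stronger signal, and a landscape without spurious minima needs a stronger one still [9, 10]. We show that these gaps can be closed in a basic problem with a hard phase, by a suitable choice of cost.

We use the normalized inner product $\langle x,x'\rangle=n^{-1}\sum_ix_ix_i'$ and its norm $\|\cdot\|$. Let $\theta^*$ be a deterministic hidden vector with $\|\theta^*\|=1$. As in [1], one observes $Y=\theta^*\theta^{*T}+\sqrt{n/\lambda}\,\xi$ with $\lambda$ known, or equivalently

$$A=\frac{\sqrt\lambda}{n}\theta^*\theta^{*T}+H,\qquad H=\frac{\xi}{\sqrt n}.$$

Unless stated otherwise, $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. An estimator is judged by its overlap $q(\theta)=\langle\theta^*,\theta\rangle/\|\theta\|$.

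Bodin and Macris [1] solved the gradient flow of $\|Y-\theta\theta^T\|_F^2$ on the sphere. For $\lambda\le 1$ its overlap tends to zero, whatever the structure of $\theta^*$ and even if the flow starts at $\theta^*$. We study instead the cost

$$\mathcal H(\theta)=-\frac12\langle\theta,A\theta\rangle+\frac1n\sum_{i=1}^n\varphi\big(\|\theta\|\theta_i\big),\qquad\theta\in\mathbb R^n,\tag{1}$$

where $\varphi(u)$ is a smoothed version of $\frac\kappa2u^2+\frac1a(u\log u-u)$. The first term of (1) and the quadratic part of $\varphi$ add up to the least-squares cost $\frac1{8\kappa}\|A-\frac{2\kappa}n\theta\theta^T\|_F^2$, up to a constant. The rest is an entropy of the row norms of $\theta\theta^T$. The algorithm is

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal H(\theta_t),\tag{2}$$

with a constant step $\eta$ and the gradient taken with respect to $\langle\cdot,\cdot\rangle$.

**Contribution:** Theorem 1 locates a phase transition of the landscape of (1) at $\lambda=1/e$. Above it, for sparse nonnegative signals, every nonzero approximate stationary point has overlap close to one. Below it, there is a local minimum with vanishing overlap. Theorem 2 deduces that (2) recovers the signal in polynomial time from any starting point of sufficiently low cost, including the all-ones vector. Theorem 3 treats planted cliques. To our knowledge, neither a gradient method nor a landscape without spurious stationary points was known to reach this threshold.

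On the technical side, Proposition 6 shows that every approximate stationary point satisfying a stability inequality looks like a scalar denoiser applied to the signal in Gaussian noise. It holds for any signal and a general convex $\varphi$. The entropy makes the stability inequality automatic.

**Related Work:** The threshold $1/e$ was found by Deshpande and Montanari [2] for hidden cliques, and extended to submatrix localization by Hajek, Wu and Xu [3]. Both use message passing. For a $0/1$ signal with about $k$ nonzero entries, $\sqrt n\ll k\ll n$, Sohn and Wein [4] proved that below $1/e$ polynomials of degree $ck^2/n$ give no nontrivial estimate. At $k\asymp\sqrt n$, smaller constants can be reached in larger polynomial time [7]; see [8] for recent improvements.

Optimization methods had not reached $1/e$. Nonnegative PCA has threshold $\lambda=1/2$, and its known guarantee uses AMP [5]. The Metropolis process on cliques fails even for $k=n^{0.99}$ [20]. A discrete descent on vertex sets succeeds for $k\ge C\sqrt n$ with a large constant $C$ [6]. Results on the absence of spurious minima, such as [11], require weak noise. For $\pm1$ signals, the low-lying critical points of the TAP free energy are controlled at large $\lambda$ [12], and local convexity is known for all $\lambda>1$ [13].

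Several ingredients of our proof have precedents. The variable $\|\theta\|\theta$ is the one appearing in the Sudakov–Fernique bound, as used in [5]. The stability inequality is a form of Plefka's condition [17]. The cancellation between a Hessian determinant and a Gaussian density is familiar from counts of TAP solutions [16, 12]. Trivialization of random landscapes was studied in [14] and extended to approximate critical points by Huang and Sellke [15]. We need a version with polynomial losses, because a sparse signal is invisible at the scale $e^{cn}$. Theorem 3 relies on Han's entrywise state evolution [19].

**Organization of the paper:** Section 2 states and discusses the results. Section 3 rewrites the stationary equation, Section 4 reduces it to two scalar equations, and Section 5 analyzes these and proves Theorem 1. The remaining proofs are in the appendices.

Throughout, $\mathbf 1$ is the all-ones vector, $|\cdot|$ is the Euclidean norm, and scalar functions act on vectors coordinatewise. We write $Z$ for a standard Gaussian variable and $\mathbf Z$ for a standard Gaussian vector. Constants $C,c$ do not depend on $n$ or $\theta^*$ and may change from line to line.

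## 2 Phase transition and time evolution

Fix a smooth concave function $\ell$ on $\mathbb R$ that equals $\log$ on $[1,\infty)$ and is affine on $(-\infty,0]$. Then $\ell_\delta(u)=\log\delta+\ell(u/\delta)$ equals $\log u$ for $u\ge\delta$. The penalty is defined by

$$\varphi(0)=0,\qquad\varphi'(u)=\frac1a\ell_\delta(u)+\kappa u.\tag{3}$$

Put $L=3+\sqrt\lambda$ and $r_0=e^{-L-2}$. We call the parameters *admissible* if

$$\tfrac12\le a<1,\qquad0<\kappa\le1,\qquad0<\delta\le(1-a)r_0^2 .$$

Let $\alpha=\langle\theta^*,\mathbf 1\rangle$ be the overlap of the all-ones vector. For nonnegative signals it measures sparsity. In particular, if $\theta^*$ is proportional to the indicator $1_S$ of a set of size $k$, then $\alpha^2=k/n$. We work in the range

$$C\sqrt{\log n/n}\le\alpha\le\alpha_0 .\tag{4}$$

### 2.1 Main results

**Theorem 1 (Phase transition of the landscape).**

*(i) Let $\lambda>1/e$ and $\epsilon\in(0,1)$. There are admissible parameters and constants $C,\alpha_0>0$, depending only on $\lambda$ and $\epsilon$, with the following property. If $\theta^*$ has nonnegative entries and satisfies (4), then with probability at least $1-Ce^{-n\alpha^2/C}$, for all $\theta\ne0$,*

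$$\|\nabla\mathcal H(\theta)\|\le\alpha^6\|\theta\|/C\quad\Longrightarrow\quad q(\theta)\ge1-\epsilon .$$

*(ii) Let $0<\lambda<1/e$ and take any admissible parameters. There are $C,\alpha_0>0$ with the following property. If $\theta^*=\alpha^{-1}1_S$ satisfies (4), then with probability at least $1-Ce^{-n\alpha^2/C}$ the cost has a nonzero local minimum with $|q|\le C\alpha$.*

**Theorem 2 (Time evolution of the overlap).** *In the setting of Theorem 1(i) there is $\eta_0>0$ such that the following holds with probability at least $1-Ce^{-n\alpha^2/C}$. For every $0<\eta\le\eta_0$ and every $\theta_0$ with $\mathcal H(\theta_0)\le-\frac14$, the iterates (2) satisfy $q(\theta_t)\ge1-\epsilon$ for all but at most $C\eta^{-1}\alpha^{-12}$ values of $t\in\mathbb N$. The choice $\theta_0=\mathbf 1$ is allowed.*

For the last result, plant a clique $S$ of size $k$ in the random graph $G(n,\frac12)$. Set $A_{ij}=n^{-1/2}$ for edges, $A_{ij}=-n^{-1/2}$ for non-edges, and $A_{ii}=0$.

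**Theorem 3 (Planted clique).** *Let $k^2/n\to\lambda\in(1/e,\infty)$. Run (2) from $\theta_0=\mathbf 1$, with a penalty given by Theorem 1(i) and a small enough constant $\eta$. For every $\epsilon>0$ there are $T$ and $\rho$, independent of $n$, such that with probability tending to one the set $V=\{i:\theta_{T,i}>\rho\}$ satisfies*

$$|V|\le\epsilon n,\qquad|V\cap S|\ge(1-\epsilon)k .$$

*For small $\epsilon$, the spectral method of [7] applied to $V$ then returns $S$ exactly, with probability tending to one.*

### 2.2 Discussion

The cost does not depend on the sparsity level or on the amplitudes of the signal. It is far from convex. At $\theta=\mathbf 1$ its Hessian is a finite-rank perturbation of $(a^{-1}+2\kappa)I-H$. For $a$ near $1$ and small $\kappa$, a positive fraction of its eigenvalues are therefore negative.

Here is an informal explanation of the choice of penalty. In the variable $u=\|\theta\|\theta$, a stationary point behaves like $u=f(\mathbf Z+y\theta^*)$, where $f=(\varphi')^{-1}$ and $y=\sqrt\lambda\,q$. This description is valid as long as $\sum_if'^2<\sum_if^2$. The simplest way to guarantee that inequality at every point is to require $f'<f$. The extreme case is $f(z)=e^z$, which corresponds to the entropy.

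For $\theta^*=\alpha^{-1}1_S$ and $y=\alpha\mu$, self-consistency of the overlap reads

$$\mu=\sqrt\lambda\,\frac{\mathbb Ef(Z+\mu)}{\sqrt{\mathbb Ef(Z)^2}}=\sqrt\lambda\,e^{\mu-1/2}.$$

This equation has a solution exactly when $\lambda\le1/e$. Thus the steepest denoiser allowed by $f'\le f$ is also the one that AMP uses at its bottleneck $\mu=1$. Above $1/e$ there is no stationary point of small overlap at which the descent could stop.

## 3 Stationary equations

For $\theta\ne0$ write $r=\|\theta\|$, $u=r\theta$ and $q=q(\theta)$, and let $P$ be the orthogonal projection on $\theta$. Note that $\|u\|=r^2$ and $\langle\theta^*,u\rangle=r^2q$. The map $\theta\mapsto u$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$ with derivative $r(I+P)$. Hence

$$\nabla\mathcal H(\theta)=-A\theta+r(I+P)\varphi'(u)=-A\theta+r\varphi'(u)+b\theta,\qquad b=\frac{\langle\theta,\varphi'(u)\rangle}r .\tag{5}$$

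We attach to $\theta$ two scalars and a vector, the *cavity field*, none of which involves the noise:

$$y=\sqrt\lambda\,q,\qquad\omega=\frac{yq}{2r^2}\ge0,\qquad g(\theta)=\varphi'(u)+\omega u-y\theta^* .\tag{6}$$

Let $f_\omega$ be the inverse of the function $x\mapsto\varphi'(x)+\omega x$, so that $u=f_\omega(g+y\theta^*)$.

**Proposition 4.** *For all $\theta\neq0$,*

$$\nabla\mathcal H(\theta)=r(I+P)g-H\theta,\qquad\langle\theta,g\rangle/r=b-\omega r^2 .\tag{7}$$

*Proof.* Since $P\theta^*=qu/r^2$, we have $(I+P)(y\theta^*-\omega u)=y\theta^*$. Together with $A\theta=H\theta+ry\theta^*$ and (5), this gives the first identity. For the second, $\langle\theta,g\rangle/r=b+\omega r^2-yq$ and $yq=2\omega r^2$. ∎

We record some properties of the penalty (3) with admissible parameters. All derivatives of $\varphi$ of order at least two are bounded, and $\varphi''\ge\kappa$. Concavity gives $\ell_\delta'(u)\ge1/\max(u,\delta)$, so

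$$\varphi''(u)^{-2}\le a^2(u^2+\delta^2).\tag{8}$$

Also $\varphi'(0)<\varphi'(\delta)<0<\varphi'(1)$, and $\varphi''\ge1/\delta$ on $(-\infty,0]$. Consequently, for $\omega\ge0$,

$$0<f_\omega(0)<1,\qquad0<f_\omega'\le\frac1\kappa,\qquad\partial_\omega f_\omega=-f_\omega f_\omega',\qquad f_\omega(z)\ge\delta\min(z,0).\tag{9}$$

**Lemma 5.** *Let $\|A\|_{\rm op}\le L$ and $r_1^2=1+(L+1)/\kappa$. If $r\notin[r_0,r_1]$, then $\|\nabla\mathcal H(\theta)\|\ge r$. If $r\ge r_0$, then*

$$\frac1n\sum_i\varphi''(u_i)^{-2}\le a\,r^4 .\tag{10}$$

*Proof.* By (5), $\|\nabla\mathcal H\|\ge r(\|\varphi'(u)\|-L)$. If $r>r_1$, then $\|\varphi'(u)\|\ge\kappa(r^2-1)\ge L+1$. If $r<r_0$, at least three quarters of the coordinates have $|u_i|\le2r_0^2$. For these,

$$\varphi'(u_i)\le\varphi'(2r_0^2)\le\log(2r_0^2)+1\le-2(L+1),\tag{11}$$

so again $\|\varphi'(u)\|\ge L+1$. Finally, by (8), the left side of (10) is at most $a^2(1+(1-a)^2)r^4\le ar^4$. ∎

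## 4 Concentration results

### 4.1 Gaussian behavior of the cavity field

The next result says that the cavity field of every stable approximate stationary point is close to any given set of typical Gaussian vectors. It assumes neither the form (3) nor a sign condition on $\theta^*$. Distances are measured in $\|\cdot\|$. The proof is in Appendix C.

**Proposition 6.** *Let $K>1$ and $0\le\lambda\le K$. Let $\varphi\in C^3(\mathbb R)$ satisfy $K^{-1}\le\varphi''\le K$, $|\varphi'''|\le K$ and $|\varphi'(0)|\le K$. Put*

$$\Omega_K=\Big\{\theta:\ K^{-1}\le r\le K,\ \ \frac1n\sum_i\varphi''(u_i)^{-2}\le(1-K^{-1})r^4\Big\}.$$

*There is $C=C(K)$ such that the following holds. Let $G\subset\mathbb R^n$ be a closed set with $\mathbb P(\mathbf Z\in G)\ge\frac12$, and let $C\sqrt{\log n/n}\le s\le1$. With probability at least $1-Ce^{-ns^2/C}$, every $\theta\in\Omega_K$ with $\|\nabla\mathcal H(\theta)\|\le s^6/C$ satisfies $\operatorname{dist}(g(\theta),G)\le s$.*

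### 4.2 Concentration of the overlap and the norm

We return to the penalty (3) and define

$$M(y,\omega)=\mathbb E\langle\theta^*,f_\omega(\mathbf Z+y\theta^*)\rangle,\qquad N(y,\omega)=\big(\mathbb E\|f_\omega(\mathbf Z+y\theta^*)\|^2\big)^{1/2}.$$

By (9), both are Lipschitz on $\{|y|\le\sqrt\lambda,\ \omega\ge0\}$, with a constant depending only on $\lambda$ and $\kappa$.

**Corollary 7.** *For admissible parameters there is $C$ such that the following holds for $C\sqrt{\log n/n}\le s\le1$. With probability at least $1-Ce^{-ns^2/C}$, every $\theta\ne0$ with $\|\nabla\mathcal H(\theta)\|\le s^6r/C$ has $r\in[r_0,r_1]$ and*

$$|r^2q-M(y,\omega)|\le s,\qquad|r^2-N(y,\omega)|\le s .\tag{12}$$

*The same constants work if the signal-to-noise ratio is lowered to any $\lambda'\in[0,\lambda]$.*

*Proof.* We have $\|H\|_{\rm op}\le3$ with probability at least $1-Ce^{-n/C}$. On this event, Lemma 5 shows that $r\in[r_0,r_1]$ and that $\theta\in\Omega_K$ for a suitable $K$. In particular $(y,\omega)$ lies in a fixed rectangle.

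Let $G$ be the set of $z$ such that, for all $(y,\omega)$ in this rectangle, $\langle\theta^*,f_\omega(z+y\theta^*)\rangle$ and $\|f_\omega(z+y\theta^*)\|$ are within $s/2$ of $M$ and $N$ respectively. Both quantities are $\kappa^{-1}$-Lipschitz in $z$, and they are $C$-Lipschitz in $(y,\omega)$ when $\|z\|\le2$. Gaussian concentration and a union bound over a grid of mesh $1/n$ give $\mathbb P(\mathbf Z\in G)\ge\frac12$. Now apply Proposition 6 with accuracy $\kappa s/2$, and use $u=f_\omega(g+y\theta^*)$. ∎

## 5 Solution of the stationary equations and overlap

Let $h(t)=\mathbb Ef_0(Z+t)$ and $N_0=N(0,0)=(\mathbb Ef_0(Z)^2)^{1/2}$. The condition $\lambda>1/e$ enters only through the following lemma.

**Lemma 8.** *Let $\lambda>1/e$. There are $a\in[\frac12,1)$ and $c_0>0$ such that, for all small enough $\kappa$ and $\delta$, we have $1\le N_0\le3$ and*

$$\sqrt\lambda\,h(t)\ge N_0t+c_0(1+|t|)\qquad\text{for all }t\in\mathbb R .\tag{13}$$

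*Proof.* Choose $a$ with $\sqrt\lambda\,ae^{1-a^2/2}>1$. Since $e^{at}\ge eat$, the function $\sqrt\lambda\,e^{at+a^2/2}-e^{a^2}t$ is then positive on $\mathbb R$.

As $(\kappa,\delta)\to0$ we have $f_0(z)\to e^{az}$ pointwise, with $-\delta|z|\le f_0(z)\le\delta+e^{az}$. Hence $N_0\to e^{a^2}\in(1,3)$ and $h(t)\to e^{at+a^2/2}$. The last convergence is locally uniform because $h$ is monotone. This gives (13) on any fixed interval $[-t_0,t_0]$.

For $z\ge0$, the number $u=f_0(z)$ solves $a^{-1}\log u+\kappa u=z$, and one of the two terms is at least $z/2$. Thus, for $t\geq 0$,

$$h(t)\ge\tfrac12f_0(t)-\delta\ge\tfrac12\min\big(e^{at/2},\,t/(2\kappa)\big)-\delta .$$

If $t_0\ge1$ is large and $\kappa$ is small, this gives $\sqrt\lambda\,h(t)\ge4t+1$ for $t\ge t_0$. For $t\le-t_0$ and small $\delta$, (9) gives $\sqrt\lambda\,h(t)-N_0t\ge|t|-\sqrt\lambda\,\delta(1+|t|)\ge(1+|t|)/4$. ∎

*Proof of Theorem 1(i).* Fix $a$ and $c_0$ from Lemma 8, and then a small enough $\kappa\le\sqrt{\lambda\epsilon}/10$. The parameter $\delta$ is chosen in step B. Apply Corollary 7 with $s=c_0\alpha/(4\sqrt\lambda)$, and let $\theta$ satisfy its conclusion. Since $y=\sqrt\lambda\,q$, (12) implies

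$$|\sqrt\lambda\,M(y,\omega)-yN(y,\omega)|\le2\sqrt\lambda\,s=c_0\alpha/2 .\tag{14}$$

*A) The overlap is not small.* Take $t=y\theta_i^*$ in (13), multiply by $\theta_i^*\ge0$ and average over $i$. This gives

$$\sqrt\lambda\,M(y,0)\ge N_0y+c_0(\alpha+|y|).$$

We have $\omega\le y^2/(2\sqrt\lambda\,r_0^2)$. The Lipschitz bounds on $M$ and $N$ therefore yield

$$\sqrt\lambda\,M(y,\omega)-yN(y,\omega)\ge c_0(\alpha+|y|)-C_1y^2,$$

where $C_1$ does not depend on $\delta$. Comparing with (14), we find $|y|>y_0:=c_0/C_1$.

*B) The overlap is positive.* By (9), $M(y,\omega)\ge-\delta(1+\sqrt\lambda)$. Then (12) gives

$$y\ge-\sqrt\lambda\,r_0^{-2}\big(\delta(1+\sqrt\lambda)+s\big).$$

Fix an admissible $\delta$, and $\alpha_0$, so small that the right side exceeds $-y_0$. By step A we get $y>y_0$.

*C) The overlap is close to one.* Put $\bar\kappa=\kappa+\omega$. For $t\ge0$ let $x=f_\omega(Z)$ and $x'=f_\omega(Z+t)$. By the definition of $f_\omega$ and the Cauchy–Schwarz inequality,

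$$\Big(x'-x-\frac t{\bar\kappa}\Big)^2=\frac{(\ell_\delta(x')-\ell_\delta(x))^2}{a^2\bar\kappa^2}\le C(x'-x)\int_x^\infty(\ell_\delta')^2\le Ct(1+|Z|).$$

Take $t=y\theta_i^*$ and average over $i$. The vector $f_\omega(\mathbf Z+y\theta^*)$ then differs from $f_\omega(\mathbf Z)+y\theta^*/\bar\kappa$ by at most $C\alpha$ in mean square norm. Hence

$$M(y,\omega)=\frac y{\bar\kappa}+O(\sqrt\alpha),\qquad N(y,\omega)^2=N(0,\omega)^2+\frac{y^2}{\bar\kappa^2}+O(\sqrt\alpha).$$

By (9), $|f_\omega|$ decreases with $\omega$, so $N(0,\omega)\le3$. We insert these estimates in (12) and use that $q>y_0/\sqrt\lambda$:

$$r^4(1-q^2)\le9+O(\sqrt\alpha),\qquad\bar\kappa r^2=\sqrt\lambda+O(\sqrt\alpha).$$

Since $\omega r^2\le\sqrt\lambda/2$, the second relation gives $\kappa r^2\ge\sqrt\lambda/3$ for small $\alpha_0$. The first then gives $1-q^2\le90\kappa^2/\lambda\le\epsilon$. As $q>0$, we conclude that $q\ge1-\epsilon$. ∎

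*Proof of Theorem 1(ii).* Let $m=\langle\theta^*,\theta\rangle$ and $m_*=\alpha\sqrt{N_0/\lambda}$. The signal contributes $-\sqrt\lambda\,m^2/2$ to $\mathcal H$. Define a modified cost by replacing $m^2$ with $2m_*|m|-m_*^2$ where $|m|\ge m_*$. This cost is $C^1$ and coercive, so it has a global minimizer $\theta$. When $\|H\|_{\rm op}\le3$, its value at $r_0\mathbf 1$ is negative by (11), so $\theta\ne0$.

The point $\theta$ is stationary for the original cost with the same $H$ and with $\sqrt\lambda$ replaced by $\sqrt{\lambda'}=\sqrt\lambda\min(1,m_*/|m|)$. Apply Corollary 7 with $s=c\alpha$ to a grid of values of $\sqrt{\lambda'}$ of mesh $s^6/C$. The union bound costs a power of $n$, which (4) absorbs. So $r\in[r_0,r_1]$, and (12) holds with error $2s$ for $y=\sqrt{\lambda'}\,q$.

Suppose that $|m|\ge m_*$. Then $|y|=\alpha\sqrt{N_0}/r$ and $\omega=O(\alpha)$. By (12), $r^2=N_0+O(\alpha)$ and $q=O(\alpha)$. It follows that $\omega=O(\alpha^2)$ and $y=\pm\alpha+O(\alpha^2)$. For the present signal $M(y,0)=\alpha h(y/\alpha)$, and by Cauchy–Schwarz

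$$|h(\pm1)|=\big|\mathbb Ef_0(Z)e^{\pm Z-1/2}\big|\le\sqrt e\,N_0 .$$

Using (12) once more, $|m|=r|q|\le\alpha\big(\sqrt{eN_0}+O(c+\alpha)\big)$. Since $e<1/\lambda$, this is less than $m_*$ for small $c$ and $\alpha_0$, a contradiction.

Hence $|m|<m_*$. The two costs agree near $\theta$, so $\theta$ is a local minimum of $\mathcal H$, and $|q|\le m_*/r_0$. ∎

## 6 Conclusion and future work

For sparse nonnegative signals, the threshold $\lambda=1$ of [1] reflects the choice of cost. With the entropy penalty, the landscape loses its spurious stationary points at the message passing threshold, and gradient descent succeeds everywhere above it.

Several questions remain. Theorems 1 and 2 are proved only for Gaussian noise. For random graphs we control a bounded number of steps and finish with a spectral step. The exponent $12$ in Theorem 2 has not been optimized, and we expect $O(\log(1/\alpha))$ steps to suffice. Finally, for general priors the optimal denoiser satisfies the stability inequality at best on average. We do not know whether a cost without spurious stationary points can always match AMP.

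## Appendix A. Analysis of the cost

*Proof of Theorem 2.* Assume $\|A\|_{\rm op}\le L$. Since $\varphi(u)\ge\varphi'(0)u+\kappa u^2/2$, we have $\mathcal H\ge\kappa r^4/2-Cr^2$. So $\mathcal H$ is bounded below, and $\{\mathcal H\le-\frac14\}\subset\{c\le r\le C\}$.

The map $\theta\mapsto u$ has a bounded second derivative. Hence $\nabla\mathcal H$ is Lipschitz on bounded sets, uniformly in $n$. For $\eta\le\eta_0$, each step started in this sublevel set therefore lowers the cost by at least $\frac\eta2\|\nabla\mathcal H(\theta_t)\|^2$. It follows that

$$c\le\|\theta_t\|\le C,\qquad\eta\sum_{t\ge0}\|\nabla\mathcal H(\theta_t)\|^2\le C,\tag{15}$$

with constants independent of $\eta$. By Theorem 1(i), each $t$ with $q(\theta_t)<1-\epsilon$ contributes at least $c\alpha^{12}$ to the sum. This bounds the number of such $t$.

Finally, $\varphi(1)\le\int_0^1\log\max(u,\delta)\,du+\frac\kappa2\le-\frac12+\delta$, and $\langle\mathbf 1,H\mathbf 1\rangle\sim\mathcal N(0,2/n)$. Thus $\mathcal H(\mathbf 1)\le-\frac14$ with probability at least $1-e^{-n/C}$. ∎

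## Appendix B. Intermediate estimates on determinants

Let $B$ and $E$ be real symmetric matrices, let $\iota>0$, and let $s_j(E)$ be the singular values of $E$. From $|\det(I+X)|\le\prod_j(1+s_j(X))$ and $\|(B+\mathrm i\iota)^{-1}\|_{\rm op}\le1/\iota$ we get

$$|\det(B+E+\mathrm i\iota)|\le|\det(B+\mathrm i\iota)|\prod_j\big(1+s_j(E)/\iota\big).\tag{16}$$

**Lemma 9.** *Let $\Lambda$ be a positive diagonal matrix with $t=n^{-1}\sum_j\Lambda_j^{-2}<1$. For all real $\beta,\iota$ and $w=\beta+\mathrm i\iota$,*

$$\mathbb E|\det(\Lambda+w-H)|^2\le\frac{(\det\Lambda)^2}{(1-t)^3}\exp\Big(n\beta^2+\frac{n\iota^2}{1-t}\Big).$$

*Proof.* Expand the determinant over permutations, written as products of cycles. A fixed point $j$ contributes $(\Lambda_j+w)-H_{jj}$. A transposition contributes $-\frac1n-(H_{ij}^2-\frac1n)$. A longer cycle contributes a product of distinct off-diagonal entries. Multiply out, and group the terms by the set $J$ of indices covered by centered factors:

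$$\det(\Lambda+w-H)=\sum_{J\subset[n]}X_J\,m_J,\qquad m_J=\mathbb E\prod_{j\notin J}(\Lambda_j+w+\mathrm i\zeta),\quad\zeta\sim\mathcal N(0,1/n).$$

Here $X_J$ collects the centered factors. The coefficient $m_J$ is a sum over partial matchings of $J^c$, as in [18], and the expression above for it is Wick's formula.

Distinct products of centered factors are orthogonal, so the $X_J$ are orthogonal. After multiplication by $n$ for each index it covers, a fixed point or a transposition has second moment $2$. An unoriented longer cycle has second moment $4$, that is, $2$ for each orientation. Thus, for $|J|=p$,

$$\mathbb EX_J^2=n^{-p}\sum_{\pi\in\mathfrak S_p}2^{\#\text{cycles}(\pi)}=n^{-p}(p+1)! .$$

Shifting the contour of integration in $\zeta$ gives

$$m_J=e^{nw^2/2}\,\mathbb E\Big[e^{-\mathrm inw\zeta}\prod_{j\notin J}(\Lambda_j+\mathrm i\zeta)\Big].$$

Since $|\Lambda_j+\mathrm i\zeta|\le\Lambda_je^{\zeta^2/(2\Lambda_j^2)}$,

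$$|m_J|\le e^{n\beta^2/2}\,\mathbb Ee^{n\iota\zeta+nt\zeta^2/2}\prod_{j\notin J}\Lambda_j=\frac{1}{\sqrt{1-t}}\exp\Big(\frac{n\beta^2}2+\frac{n\iota^2}{2(1-t)}\Big)\prod_{j\notin J}\Lambda_j .$$

To conclude, use $\sum_{|J|=p}\prod_{j\in J}\Lambda_j^{-2}\le(nt)^p/p!$ and $\sum_{p\ge0}(p+1)t^p=(1-t)^{-2}$. ∎

## Appendix C. Proof of Proposition 6

Let $\iota=c_1s$ and $\sigma=\iota^4$, where $c_1=c_1(K)$ is small and is fixed at the end. In steps A and B the constants $C$ do not depend on $c_1$. By the lower bound on $s$ we may assume $\iota\ge n^{-1/2}$.

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $\mathcal E=\{\|H\|_{\rm op}\le3\}$. Put

$$D(\theta)=\operatorname{diag}\big(r^2\varphi''(u_j)+b\big),\qquad\Gamma=\{\theta\in\Omega_{2K}:\operatorname{dist}(g(\theta),G)\ge s/2\}.$$

We use a smoothed version of the Kac–Rice count of stationary points in $\Gamma$:

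$$\mathcal I=\int_\Gamma\gamma_\sigma(\nabla\mathcal H(\theta))\,\big|\det(D(\theta)-H+\mathrm i\iota)\big|\,d\theta .$$

*A) The expectation of $\mathcal I$ is small.* Fix $\theta\in\Omega_{2K}$. Then $\|g\|\le C$. Set $\beta=\langle\theta,g\rangle/r$, so that $g^TPg=n\beta^2$. By (7),

$$D=\Lambda+\beta,\qquad\Lambda=r^2\operatorname{diag}(\varphi''(u_j)+\omega).$$

Since $\omega\ge0$, we have $n^{-1}\sum_j\Lambda_j^{-2}\le1-1/(2K)$.

The block $(I-P)H(I-P)$ is independent of $H\theta$. Keep this block and resample the rest of $H$. The result $H'$ is a GOE matrix independent of $H\theta$, and $H-H'$ has rank at most two. On $\mathcal E$, (16) bounds the determinant in $\mathcal I$ by

$$\big(1+(3+\|H'\|_{\rm op})/\iota\big)^2\,|\det(D-H'+\mathrm i\iota)| .$$

This variable is independent of $\nabla\mathcal H(\theta)$. By Cauchy–Schwarz and Lemma 9, its expectation is at most

$$C\iota^{-2}\det\Lambda\;e^{n\beta^2/2+Cn\iota^2}.\tag{17}$$

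Next, $H\theta\sim\mathcal N(0,r^2(I+P))$. By (7), $\mathbb E\gamma_\sigma(\nabla\mathcal H(\theta))$ is the density of $\mathcal N(0,r^2(I+P)+\sigma^2I)$ at the point $r(I+P)g$. Therefore

$$\mathbb E\gamma_\sigma(\nabla\mathcal H(\theta))\le(2\pi r^2)^{-n/2}\exp\Big(-\frac{g^T(I+P)g}{2(1+\sigma^2/r^2)}\Big)\le r^{-n}\gamma_1(g)\,e^{-n\beta^2/2+Cn\sigma^2}.\tag{18}$$

The factors $e^{\pm n\beta^2/2}$ in (17) and (18) cancel. This is the reason for applying the penalty to $\|\theta\|\theta$. We obtain

$$\mathbb E[\mathcal I1_{\mathcal E}]\le C\iota^{-2}e^{Cn\iota^2}\int_\Gamma\gamma_1(g(\theta))\prod_j\big(\varphi''(u_j)+\omega\big)\,r^n\,d\theta .$$

Split $\Gamma$ into at most $Cn^2$ pieces, on each of which $(y,\omega)$ lies in a square of side $1/n$. On one piece, let $(y',\omega')$ be the upper right corner of the square and put $g'=\varphi'(u)+\omega'u-y'\theta^*$. Then $\|g'-g\|\le C/n$. Hence $\gamma_1(g)\le C\gamma_1(g')$ and $\operatorname{dist}(g',G)\ge s/4$.

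The map $\theta\mapsto g'$ is injective, with Jacobian $2r^n\prod_j(\varphi''(u_j)+\omega')$. So the piece contributes at most $C\,\mathbb P(\operatorname{dist}(\mathbf Z,G)\ge s/4)$ to the integral. By Gaussian isoperimetry this is at most $Ce^{-ns^2/32}$. Altogether,

$$\mathbb E[\mathcal I1_{\mathcal E}]\le n^Ce^{Cn\iota^2-ns^2/32}.\tag{19}$$

*B) One bad point makes $\mathcal I$ large.* Suppose that $\mathcal E$ holds, and that some $\theta\in\Omega_K$ has $\|\nabla\mathcal H(\theta)\|\le\iota^6$ and $\operatorname{dist}(g(\theta),G)>s$. Let $B$ be the derivative of $\nabla\mathcal H$ at $\theta$, which is a symmetric matrix. By (5), $B$ and $D(\theta)-A$ define the same bilinear form on $\theta^\perp$. So $B-(D(\theta)-H)$ has rank at most three, and its norm is at most $C$.

Let $v\sim\mathcal N(0,\sigma^2(B^2+\iota^2)^{-1})$. Its density satisfies

$$p(v)\le|\det(B+\mathrm i\iota)|\,\gamma_\sigma(Bv).\tag{20}$$

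The covariances of $v$ and of $v'=r(I+P)v$ are at most $C\iota^6I$, and that of $Bv$ is at most $\sigma^2I$. By Markov's inequality, with probability at least $\frac12$,

$$\|v\|\le C\iota^3,\qquad\|(v')^2\|\le C\iota^6,\qquad\|Bv\|\le C\sigma,$$

where the square is taken coordinatewise. Fix such a $v$. The functions $r$, $g$ and $n^{-1}\sum_j\varphi''(u_j)^{-2}$ are $C$-Lipschitz near $\theta$. So $\theta+v\in\Gamma$ if $c_1$ is small.

The maps $\theta\mapsto u$ and $\theta\mapsto r(I+P)$ have derivatives bounded uniformly in $n$ near $\theta$. In particular $u(\theta+v)=u+v'+O(\|v\|^2)$, and

$$\varphi'(u(\theta+v))=\varphi'(u)+\varphi''(u)v'+O\big(\|(v')^2\|+\|v\|^2\big).$$

Inserting this in (5) gives $\|\nabla\mathcal H(\theta+v)-Bv\|\le C\iota^6$. Since $\iota^6/\sigma=\iota^2$,

$$\gamma_\sigma(Bv)\le e^{Cn\iota^2}\gamma_\sigma(\nabla\mathcal H(\theta+v)).\tag{21}$$

The diagonal matrix $D(\theta+v)-D(\theta)$ has trace norm at most $Cn\|v\|\le Cn\iota^3$. Two applications of (16) give

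$$|\det(B+\mathrm i\iota)|\le(C/\iota)^3e^{Cn\iota^2}|\det(D(\theta+v)-H+\mathrm i\iota)| .\tag{22}$$

Combining (20)–(22) and integrating over these $v$, we find $\mathcal I\ge n^{-C}e^{-Cn\iota^2}$.

*C) Conclusion.* By (19) and Markov's inequality, a point as in step B exists with probability at most

$$\mathbb P(\mathcal E^c)+n^C\exp\big(Cc_1^2ns^2-ns^2/32\big).$$

Choose $c_1$ so that $Cc_1^2\le1/64$, and then take the constant in the statement large enough. ∎

## Appendix D. Asymptotic analysis for the planted clique

We prove Theorem 3 by computing the limit $n\to\infty$ of the dynamics at fixed $t$, and then letting $t\to\infty$. With probability tending to one, $\|A\|_{\rm op}\le L$ and $\mathcal H(\mathbf 1)\le-\frac14$, so (15) holds.

### D.1 Time evolution for finite times

Define random variables $x_t$, for a vertex outside the clique, and $x_t^*$, for a vertex inside it, by $x_0=x_0^*=1$ and

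$$\begin{aligned}x_{t+1}&=x_t+\eta\Big[\zeta_t+\sum_{s<t}R_{t,s}x_s-F_t(x_t)\Big],\\x_{t+1}^*&=x_t^*+\eta\Big[\zeta_t+\sum_{s<t}R_{t,s}x_s^*-F_t(x_t^*)+\mu_t\Big].\end{aligned}\tag{23}$$

Here $(\zeta_t)$ is a centered Gaussian process with $\mathbb E\zeta_t\zeta_s=\mathbb Ex_tx_s$, and $F_t(x)=r_t\varphi'(r_tx)+b_tx$. The coefficients are

$$R_{t,s}=\mathbb E\frac{\partial x_t}{\partial\zeta_s},\qquad r_t^2=\mathbb Ex_t^2,\qquad b_t=\frac{\mathbb E[x_t\varphi'(r_tx_t)]}{r_t},\qquad\mu_t=\sqrt\lambda\,\mathbb Ex_t^* .$$

In this appendix the subscript of $r_t$ is always a time.

**Proposition 10.** *Fix $t$. In probability, the empirical law of $(\theta_{0,i},\dots,\theta_{t,i})$, $i\le n$, converges in the Wasserstein distance $W_2$ to the law of $(x_0,\dots,x_t)$. The empirical law of $\theta_{t,i}$, $i\in S$, converges weakly to the law of $x_t^*$. The first statement also holds when $A$ is a GOE matrix.*

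We use two results of Han [19]. Consider an iteration $z_{t+1}=\eta Hz_t+G_t(z_t)$ with $z_0=\mathbf 1$. Assume that $\sqrt nH$ is symmetric with independent, centered, uniformly sub-Gaussian entries. Assume that $G_t$ acts on each coordinate by a deterministic function, which may depend on the coordinate, whose value at $0$ and first three derivatives are uniformly bounded. For fixed $t$:

* **[19, Theorem 2.4].** For a $C^3$ test function $\psi$ with polynomially bounded derivatives, $\mathbb E\psi(z_{0,i},\dots,z_{t,i})$ is given by state evolution up to $o(1)$, uniformly in $i$. State evolution replaces $(Hz_t)_i$ by a Gaussian variable plus a memory term, as in (23). The covariances and memory coefficients are sums over coordinates $j$ with weights $\mathbb EH_{ij}^2$.
* **[19, Theorem 2.2].** Averages over $i\le n$ of pseudo-Lipschitz test functions change by $o(1)$ in probability if $H$ is replaced by another such matrix with the same variances.

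*Proof of Proposition 10.* Let $H$ be obtained from $A$ by resampling the signs inside the clique. Then $A=H+n^{-1/2}1_S1_S^T+E$, where $E$ is supported on $S\times S$ and $\|E\|_{\rm op}\to0$ in probability. Consider the iteration with deterministic coefficients

$$\bar\theta_{t+1}=\bar\theta_t+\eta\big[H\bar\theta_t-\bar r_t\varphi'(\bar r_t\bar\theta_t)-\bar b_t\bar\theta_t+\bar\mu_t1_S\big],\qquad\bar\theta_0=\mathbf 1,$$

where $\bar r_t^2=\mathbb E\|\bar\theta_t\|^2$, $\bar b_t=\mathbb E\langle\bar\theta_t,\varphi'(\bar r_t\bar\theta_t)\rangle/\bar r_t$ and $\bar\mu_t=n^{-1/2}\,\mathbb E\sum_{i\in S}\bar\theta_{t,i}$. The next three steps are carried out together by induction on $t$. In particular, (15) and step C give $r_t\ge c$, so the coefficients are well defined. Constants in this proof may depend on $t$.

*A) Marginals.* The coordinates in $S$ contribute $O(k/n)$ to the state evolution coefficients. By [19, Theorem 2.4], $(\bar r_t,\bar b_t,\bar\mu_t)\to(r_t,b_t,\mu_t)$. Moreover the trajectory of coordinate $i$ converges in law, with all moments and uniformly in $i$. The limit is $x$ if $i\notin S$ and $x^*$ if $i\in S$.

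*B) Variances.* Let $J=[n]$ or $J=S$, let $\psi$ have bounded second derivatives, and put

$$\Psi(H)=|J|^{-1}\sum_{i\in J}\psi(\bar\theta_{0,i},\dots,\bar\theta_{t,i}).$$

We claim that $\operatorname{Var}\Psi\le C/|J|$. Set $X_i=1+\max_{s\le t}|\bar\theta_{s,i}|$ and $Q=|J|^{-1}(\sum_{i\in J}X_i^2)^{1/2}$.

Assume $\|H\|_{\rm op}\le3$, so that $\|\bar\theta_s\|\le C$. Perturb $H$ by a symmetric $\Delta$ with $\|\Delta\|_{\rm op}\le1$, and let $\nu=\max_{s\le t}|\Delta\bar\theta_s|$. By induction on $s$, the change in $\bar\theta_s$ and its linearization both have Euclidean norm at most $C\nu$. They differ by at most $C(\nu\|\Delta\|_{\rm op}+\nu^2)$. Hence

$$|d\Psi(\Delta)|\le CQ\sqrt n\|\Delta\|_F,\qquad|\Psi(H+\Delta)-\Psi(H)-d\Psi(\Delta)|\le CQ\big(\nu\|\Delta\|_{\rm op}+\nu^2\big).$$

Now let $\Delta$ flip the sign of the entry $(i,j)$. These perturbations are mutually orthogonal, of Frobenius norm $C/\sqrt n$, and have $\nu\le C(X_i+X_j)/\sqrt n$. The squared linear terms therefore sum to at most $CQ^2$, and the squared remainders to at most $CQ^2n^{-1}\sum_iX_i^4$.

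By step A, both bounds have expectation $O(1/|J|)$. The event $\|H\|_{\rm op}>3$ has exponentially small probability, and $\Psi$ is always bounded by a power of $n$. The Efron–Stein inequality proves the claim.

*C) Comparison with the true iterates.* All estimates here are in probability. Suppose that $|\theta_t-\bar\theta_t|=o(\sqrt k)$. Step B applies to the functions $x$, $x^2$ and $x\varphi'(\bar r_tx)$. It shows that $\|\theta_t\|-\bar r_t$ and $b(\theta_t)-\bar b_t$ are $o(\sqrt{k/n})$, and that $n^{-1/2}\sum_{i\in S}\theta_{t,i}-\bar\mu_t=o(1)$. Also $|E\theta_t|=o(\sqrt k)$, because the restriction of $\theta_t$ to $S$ has Euclidean norm $O(\sqrt k)$.

Subtracting the two iterations gives $|\theta_{t+1}-\bar\theta_{t+1}|=o(\sqrt k)$. With steps A and B, this proves the statements for the graph.

For the GOE, [19, Theorem 2.2] shows that the empirical law of $\bar\theta$ has the same limit when $H$ is a GOE matrix with its diagonal removed. Restoring the diagonal and deleting the term $\bar\mu_t1_S$ changes the iterates by $o(\sqrt n)$. Step C, with $o(\sqrt n)$ in place of $o(\sqrt k)$, concludes. ∎

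### D.2 Long times outside the clique

By (15) and Proposition 10, $\sum_t\mathbb E(x_{t+1}-x_t)^2<\infty$. Consider the dynamics with a GOE matrix and no signal, for which $g=\varphi'(u)$. For large fixed $t$, its gradient is arbitrarily small with probability tending to one.

Apply Lemma 5 and Proposition 6, taking for $G$ the vectors whose empirical law is close to $\mathcal N(0,1)$ in $W_2$. It follows that the law of $\varphi'(r_tx_t)$ tends to $\mathcal N(0,1)$ in $W_2$ as $t\to\infty$. Hence

$$r_t\to r:=\sqrt{N_0},\qquad x_t\to X:=\frac{f_0(Z)}r\ \text{ in }W_2,\qquad b_t\to b:=\frac{\mathbb E[Zf_0(Z)]}{r^2}=\frac{\mathbb Ef_0'(Z)}{r^2}.$$

For fixed $j$, the window $(x_t,\dots,x_{t+j})$ converges in the same sense to $(X,\dots,X)$.

Let $F(x)=r\varphi'(rx)+bx$ and $\Lambda=F'(X)-b=r^2/f_0'(Z)$. By (8) and $N_0\ge1$,

$$\mathbb E\Lambda^{-1}=b,\qquad\mathbb E\Lambda^{-2}\le a<1 .\tag{24}$$

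The bounds on $r_t$ and $b_t$ that follow from (15) do not depend on $\eta$. We take $\eta$ so small that $\eta F_t'\le1$ for all $t$. The derivatives $J_{t,s}=\partial x_t/\partial\zeta_s$ satisfy $J_{s+1,s}=\eta$ and

$$J_{t+1,s}=(1-\eta F_t'(x_t))J_{t,s}+\eta\sum_{s<s'<t}R_{t,s'}J_{s',s}.$$

So all $J_{t,s}$ and $R_{t,s}$ are nonnegative. By induction on $j$, $R_{s+j,s}\to R_j=\mathbb EJ_j$ as $s\to\infty$, where

$$J_1=\eta,\qquad J_{j+1}=(1-\eta(\Lambda+b))J_j+\eta\sum_{i=1}^{j-1}R_iJ_{j-i}.$$

We claim that

$$\chi:=\sum_{j\ge1}R_j\ge b .\tag{25}$$

Suppose that $\chi<b$. Then $\sum_jJ_j$ is almost surely finite, and summing the recursion gives $\sum_jJ_j=(\Lambda+b-\chi)^{-1}$. By (24),

$$\chi=\mathbb E\frac1{\Lambda+b-\chi}\ge\mathbb E\Big[\frac1\Lambda-\frac{b-\chi}{\Lambda^2}\Big]\ge b-a(b-\chi)>\chi,$$

a contradiction.

### D.3 Long times inside the clique

The function $F_t$ is concave, and $x-\eta F_t(x)$ is nondecreasing in $x$. By Jensen's inequality and induction,

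$$\mathbb Ex_{t+1}\ge\mathbb Ex_t-\eta F_t(\mathbb Ex_t)\ge-\eta F_t(0)>0 .$$

The difference $\Delta_t=x_t^*-x_t$ satisfies

$$\Delta_{t+1}=\Delta_t-\eta\big[F_t(x_t+\Delta_t)-F_t(x_t)\big]+\eta\Big[\sum_{s<t}R_{t,s}\Delta_s+\mu_t\Big].\tag{26}$$

The right side is nondecreasing in $\Delta_0,\dots,\Delta_t$ and $\mu_t$, and it vanishes when they all do. Hence $\Delta_t\ge0$ and $\mu_t>0$ for all $t$.

Let $\mu\ge0$ be such that $\mu_t\ge\mu$ for all large $t$. Restart (26) at a large time $s$, with zero history and with $\mu$ in place of $\mu_t$. By monotonicity this gives a lower bound on $\Delta_{s+j}$. As $s\to\infty$, this lower bound converges in law and in expectation, jointly with $x_{s+j}$, to $d_j$, where $d_0=0$ and

$$d_{j+1}=d_j-\eta\big[F(X+d_j)-F(X)\big]+\eta\Big[\sum_{i=1}^jR_id_{j-i}+\mu\Big].$$

This recursion is monotone and $d_1\ge d_0$, so $d_j$ increases to a limit $d\in[0,\infty]$. Where $d$ is finite, monotone convergence and (25) give $F(X+d)-F(X)\ge bd+\mu$. Since $\varphi'(rX)=Z$, this means

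$$X+d\ge f_0(Z+\mu/r)/r,$$

which also holds where $d=\infty$. Consequently, for every $\rho$,

$$\liminf_{t\to\infty}\mathbb Ex_t^*\ge\frac{h(\mu/r)}r,\qquad\liminf_{t\to\infty}\mathbb P(x_t^*>\rho)\ge\mathbb P\big(f_0(Z+\mu/r)>r\rho\big).\tag{27}$$

By (13) and $N_0=r^2$, the first inequality gives $\liminf_t\mu_t\ge\mu+c_0/r$. Starting from $\mu=0$ and repeating the argument, we obtain $\mu_t\to\infty$. The second inequality then holds for every $\mu$, so $x_t^*\to\infty$ in probability.

### D.4 Conclusion

*Proof of Theorem 3.* By (15), $|V|\le Cn/\rho^2$ for every $T$. Choose $\rho$ so that this is at most $\epsilon n$. Then choose $T$ with $\mathbb P(x_T^*>\rho)>1-\epsilon$. Proposition 10 gives $|V\cap S|\ge(1-\epsilon)k$ with probability tending to one.

The clean-up follows [2, 7]. A union bound shows that all principal submatrices of $H$ of size at most $\epsilon n$ have norm at most $C\sqrt{\epsilon\log(1/\epsilon)}$, with probability tending to one. So the restriction of $A$ to $V$ is a small perturbation of $n^{-1/2}1_{V\cap S}1_{V\cap S}^T$, whose norm is at least $\frac12$ for small $\epsilon$.

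By the Davis–Kahan theorem, if $\epsilon$ is small enough, the $k$ entries of largest absolute value in its top eigenvector include at least $0.9k$ clique vertices. Call this set $S'$, with $S'=V$ if $|V|<k$. With probability tending to one, every vertex outside $S$ has at most $0.6k$ neighbors in $S$, and hence at most $0.7k$ in $S'$. Every vertex of $S$ has at least $0.9k-1$ neighbors in $S'$. Thus $S$ is exactly the set of vertices with at least $0.8k$ neighbors in $S'$. ∎
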